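# Sampling-and-Classification with Outliers: How Much Classification Error Can Optimization Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-and-classification (SAC) algorithms optimize by repeatedly learning a sublevel set of the objective. Their known guarantees need either exact hypotheses or errors that spare the optimum. This paper allows arbitrary errors on a constant fraction of every sublevel set, in any dimension. Suppose that each sublevel set is approximated, with relative error bounded below $1/2$, by a sublevel set of a convex polynomial of fixed degree. We show that a comparison-based SAC algorithm then reaches a target of relative volume $p$ with $\tilde O(d\log(1/p))$ evaluations, where $d$ is the VC-dimension. At error $1/2$, no algorithm beats uniform search by more than a constant factor. If the approximating sets are nested, any constant overlap suffices, so 99% of every sublevel set may be corrupted. For approximating sets within a polynomial volume factor of ellipsoids, including those of convex quadratics on a ball, we give a polynomial-time algorithm.

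## 1. Introduction

Many evolutionary algorithms alternate between sampling solutions and fitting a model to the good ones. Yu and Qian [1] abstracted this loop, and studied the *sampling-and-classification* (SAC) algorithms, whose model is a binary classifier of the current sublevel set. If the target region is a fraction $p$ of the solution space, uniform search needs about $1/p$ evaluations. They showed that SAC algorithms can be super-polynomially faster when the classification errors are one-sided and independent of the target, and left open how to meet these conditions. They also observed, on an example, that non-convexity appears as classification error and that a little of it does no harm.

Later analyses still protect the optimum by assumption. Yu, Qian and Hu [2] assume a bound on the dependence between the errors and the target. Hashimoto, Yadlowsky and Duchi [3] assume that the hypothesis class contains the sublevel sets and has a small disagreement coefficient. Their agnostic extension needs the best hypothesis to label the optimum correctly. Outside this framework, simulated annealing minimizes to accuracy $\epsilon$ any function that is *everywhere* within $\epsilon/n$ of a convex function on $\mathbb R^n$ [4], and this tolerance must decay with $n$ [5]. None of these results allows a constant fraction of each sublevel set to be arbitrarily wrong. Such errors can disconnect the sublevel sets, and can contain the whole target for most of the run.

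In this work, we put conditions only on the objective. We ask that its sublevel sets overlap in volume with convex bodies that the hypothesis class can fit, and we obtain the following results.

- If each body contains a $\frac12+\eta$ fraction of its sublevel set and has comparable volume, then $\tilde O(d\log(1/p))$ evaluations suffice, with a constant independent of $n$. At $\eta=0$, $\Omega(1/p)$ evaluations are necessary, even for balls.
- If the bodies are nested, any constant overlap $\gamma>0$ suffices. The price is a factor $\exp(\mathrm{poly}(1/\gamma))$, and a factor of this form is unavoidable.
- If each body lies in an ellipsoid of polynomially larger volume, both problems can be solved in polynomial time.

The algorithm *inflates* each learned hypothesis before sampling from it, a familiar heuristic in nested sampling [6]. We show that a constant-factor inflation in volume recovers almost all of any convex body that the hypothesis overlaps. The proof follows the method of Nazarov, Sodin and Volberg [7]. Our first learner is a list version of Rousseeuw's minimum-volume estimator [8].

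Our efficient learner combines the gradient-based dimension reduction of [9], list-decodable mean estimation [10, 11], and a tournament in the style of [12]. List-decodable covariance estimation was studied in [13] for Gaussian and other certifiably anti-concentrated inliers. Here the inliers are an arbitrary dense subset of a convex body. For arbitrary distributions, finding a small covering ellipsoid is hard [14].

Section 2 develops the framework and its query bound, and Section 3 gives the polynomial-time algorithm. Section 4 compares them with uniform search and proves the lower bounds. Section 5 concludes.

## 2. The Inflated Sampling-and-Classification Framework

We write $|\cdot|$ for volume. The solution space $X\subset\mathbb R^n$ is a convex body, and $f:X\to\mathbb R$ is measurable. Let $D_\alpha=\{x\in X: f(x)\le\alpha\}$, so that $D_\infty=X$. Given an approximation level $\alpha^*$, put
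$$p=|D_{\alpha^*}|/|X|>0,\qquad L=\ln(e/p).$$
We assume throughout that $|\{f=\alpha\}|=0$ for $\alpha>\alpha^*$, which excludes a needle on a plateau. Our algorithms use $f$ only through comparisons, and may know the parameters in the bounds.

**Definition 1** (PAA query complexity [1]). The *probable-absolute-approximate* query complexity of an algorithm is the number of evaluations it needs to find a point of $D_{\alpha^*}$ with probability at least $1-\delta$.

Hypotheses live in a closed convex set $\Omega\supseteq X$, which will be either $X$ or $\mathbb R^n$.

**Definition 2** (Doubling hypotheses). Let $b\ge2$ and $\Delta_U(x,v)=U(x+v)+U(x-v)-2U(x)$. A nonconstant convex function $U:\mathbb R^n\to\mathbb R$ is *$b$-doubling* if
$$\Delta_U(x,2v)\le b\,\Delta_U(x,v)\quad\text{for all }x,v.$$
A *hypothesis* is a convex body $G=\Omega\cap\{U\le a\}$, stored together with such a $U$. A *$(b,d)$-class* is a family of hypotheses that includes $X$ and has VC-dimension at most $d$, where $d\ge1$.

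The condition is a relative of quasiuniform convexity [15]. Convex quadratics have $b=4$, and smooth strongly convex functions of condition number $\kappa$ have $b=4\kappa$. For convex polynomials of degree $k$, $b$ depends only on $k$. Indeed, with $u(s)=U(x+sv)$, the two differences are $\int(2-|s|)_+u''$ and $\int(1-|s|)_+u''$, where $u''\ge0$, and all norms on polynomials of degree at most $k$ are equivalent.

### 2.1 Inflating a Hypothesis

The function $\varphi(a)=|\Omega\cap\{U\le a\}|$ is log-concave by the Brunn–Minkowski inequality. It is also continuous. A level set of positive volume would contain a ball, and doubling would then make $U$ constant on every line through its center.

For $\Lambda\ge1$ we may therefore define $G^\Lambda$ as the sublevel set of the same $U$ in $\Omega$ with volume $\min\{\Lambda|G|,|\Omega|\}$. For an ellipsoid in $\mathbb R^n$, this is a dilation by only $\Lambda^{1/n}$.

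**Lemma 1.** *Let $G$ be a hypothesis and $K\subseteq\Omega$ any convex body. Suppose $|G\cap K|\ge c|K|$ and $|G|\le M|K|$, where $c>0$. For $0<\varepsilon\le\frac12$, let*
$$\lambda=\tfrac2c\ln\tfrac1\varepsilon,\qquad j=\lceil\log_2 3\lambda\rceil,\qquad \Lambda=\Lambda(c,M,\varepsilon)=(2M/c)^{3b^j}.$$
*Then $|K\setminus G^\Lambda|\le\varepsilon|K|$.*

*Proof.* We use the geometric Kannan–Lovász–Simonovits lemma [7]. For a closed $E\subseteq K$ and $\lambda>1$, let $E_\lambda$ consist of those $x\in E$ such that every segment $J$ with $x\in J\subseteq K$ has at least a $1-1/\lambda$ fraction of its length in $E$. The lemma states that $|E_\lambda|/|K|\le(|E|/|K|)^\lambda$.

Write $G=\Omega\cap\{U\le a\}$, and choose $\tau>0$ with $\varphi(a-\tau)=c|K|/2$. The shell $S=\{a-\tau<U<a\}$ satisfies $|S\cap K|\ge c|K|/2$. Take $E=K\setminus S$.

Suppose a segment $J$ has more than a $1/\lambda$ fraction of its length in $S$. Parametrize $J$ by $[0,1]$, let $u$ be the restriction of $U$ to its line, and put $h=1/(3\lambda)$. Some $s\in S\cap J$ has points of $S$ at distance at least $h$ on both sides. By convexity, $u(s\pm h)\le a\le u(s)+\tau$.

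The second difference at $s$ is thus at most $2\tau$ with step $h$, and at most $2b^j\tau$ with step $2^jh\ge1$. Convexity also gives $u(s\mp2^jh)\ge u(s)-2^j\tau$. Hence
$$u(s\pm2^jh)\le u(s)+2b^j\tau+2^j\tau\le a+3b^j\tau,$$
and so $U\le a+3b^j\tau$ on all of $J$.

It follows that $K\cap\{U>a+3b^j\tau\}\subseteq E_\lambda$. This set has volume at most $(1-c/2)^\lambda|K|\le\varepsilon|K|$. Finally, log-concavity gives
$$\frac{\varphi(a+3b^j\tau)}{\varphi(a)}\le\Big(\frac{\varphi(a)}{\varphi(a-\tau)}\Big)^{3b^j}\le\Lambda.\qquad\blacksquare$$

### 2.2 The General Framework

The following condition covers both the majority case and the nested case of Section 4.

**Condition 1** (Weak classifiability). Let $0<\gamma\le\frac12$. For every $\alpha\in(\alpha^*,\infty]$ there is a convex body $K_\alpha\subseteq\Omega$ such that:

- (a) $|K_\alpha\cap D_\alpha|\ge\gamma\max\{|K_\alpha|,|D_\alpha|\}$;
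- (b) if $\alpha^*<\beta\le\alpha$ and $|K_\alpha\cap D_\beta|\ge(1-\gamma)|K_\alpha\cap D_\alpha|$, then $|K_\alpha\cap K_\beta|\ge\gamma|K_\beta|$.

The bodies $K_\alpha$ are unknown to the algorithm, and need not contain the optimum. By (a), $\gamma|D_\alpha|\le|K_\alpha|\le|D_\alpha|/\gamma$.

**Algorithm 1** (Inflated SAC). Start with $\alpha=\infty$ and the list $\mathcal L=(X)$. Repeat the following $T$ times, and return the best point seen.

1. For $\mathcal L=(G_1,G_2,\dots)$, put $R=\bigcup_iG_i^\Lambda$ and $V=\sum_i|G_i^\Lambda|$.
2. Draw $m$ independent points. For each, pick $i$ with probability $|G_i^\Lambda|/V$, then pick a uniform point of $G_i^\Lambda$. Keep and evaluate it if it lies in $X$ and in no $G_j^\Lambda$ with $j<i$.
3. If $k$ kept points lie in $D_\alpha$, let $\beta$ be the $\lceil(1-\gamma^2/4)k\rceil$-th smallest of their values. Label the kept points in $D_\beta$ as positive.
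4. Replace $\mathcal L$ by the output of a *learning step*, and set $\alpha\leftarrow\beta$.

The algorithm stops early if $k=0$ or the list is empty.

For $Z\subseteq X$, let $\hat v(Z)$ be $V/m$ times the number of kept points in $Z$. This is an unbiased estimate of $|Z\cap R|$. Within an iteration we write
$$v=|D_\alpha|,\qquad v'=|D_\beta|,\qquad w=\hat v(D_\beta),\qquad\varepsilon=\gamma^5/100.$$

Let $0<c\le\gamma$ and $B\ge1$. We call $\mathcal L$ *faithful* at level $\alpha$ if all its members have volume at most $B|D_\alpha|$, and some member $G$, the *guide*, satisfies $|G\cap K_\alpha|\ge c|K_\alpha|$. The initial list is faithful. We set
$$\Lambda_1=\Lambda(c,B/\gamma,\varepsilon),\qquad\Lambda=\Lambda_1\cdot\Lambda(\gamma/2,\,2\Lambda_1B/\gamma^2,\,\varepsilon),\qquad M=2\Lambda B/\gamma^2.$$

**Lemma 2.** *Assume Condition 1, and let $\mathcal L$ be faithful at level $\alpha$ with guide $G$. Suppose that $V/m\le\varepsilon v$, that $\hat v(D_s)$ is within $\varepsilon v$ of $|D_s\cap R|$ for all $s$, and that no kept point lies in $D_{\alpha^*}$. Then, almost surely:*

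1. *$\gamma v/2\le v'\le(1-\gamma^3/16)v$, and $|K_\alpha\cap K_\beta|\ge\gamma|K_\beta|$;*
2. *$|K_\beta\setminus G^\Lambda|\le\varepsilon|K_\beta|$, and $|G^\Lambda|\le M|K_\beta|$;*
3. *$\gamma v'/2\le w\le2v'$.*

*Proof.* Lemma 1 gives $|K_\alpha\setminus G^{\Lambda_1}|\le\varepsilon v/\gamma$. Together with (a), this gives $\gamma v/2\le\hat v(D_\alpha)\le2v$.

The kept values are almost surely distinct, so $\hat v(D_\alpha)-w=(V/m)\lfloor\gamma^2k/4\rfloor$. Therefore
$$\gamma^3v/8-3\varepsilon v\ \le\ |(D_\alpha\setminus D_\beta)\cap R|\ \le\ \gamma^2v/2+2\varepsilon v.$$
The left inequality gives the upper bound on $v'$. The right one, with $|K_\alpha\setminus R|\le\varepsilon v/\gamma$, gives
$$|K_\alpha\cap(D_\alpha\setminus D_\beta)|\le\gamma^2v\le\gamma|K_\alpha\cap D_\alpha|.$$
So (b) applies, and $v'\ge(1-\gamma)\gamma v$. This proves the first claim.

Now $|K_\beta|\ge\gamma^2v/2$. Hence
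$$|G^{\Lambda_1}\cap K_\beta|\ge\gamma|K_\beta|-\varepsilon v/\gamma\ge\gamma|K_\beta|/2,\qquad |G^{\Lambda_1}|\le(2\Lambda_1B/\gamma^2)|K_\beta|.$$
Applying Lemma 1 to $G^{\Lambda_1}$ and $K_\beta$ proves the second claim. The third follows from $\gamma v'-\varepsilon|K_\beta|\le|D_\beta\cap R|\le v'$, since $\varepsilon|K_\beta|+\varepsilon v\le3\varepsilon v'/\gamma$. $\blacksquare$

It remains to keep the list faithful. For a class $\mathcal H$ and a parameter $A\ge1$, the *greedy learning step* starts with an empty list. It adds any $G\in\mathcal H$ with $|G|\le2Aw/\gamma^2$ that newly covers at least a $\gamma/8$ fraction of all the positive points, until no such $G$ exists.

**Theorem 1.** *Let $f$ satisfy Condition 1, and let $\mathcal H$ be a $(b,d)$-class. Suppose that for each $\alpha>\alpha^*$ some $G^*\in\mathcal H$ satisfies $|G^*|\le A|K_\alpha|$ and $|K_\alpha\setminus G^*|\le\gamma|K_\alpha|/4$. Then Algorithm 1 with the greedy learning step has PAA query complexity at most*
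$$(2A)^{\gamma^{-O(\log b)}}\cdot L\,\Big(d+\ln\frac L\delta\Big).$$
*In particular, if every $K_\alpha$ belongs to $\mathcal H$, the complexity is $O_{\gamma,b}(L(d+\ln(L/\delta)))$.*

*Proof.* Take $c=\gamma^3/32$, $B=4A/\gamma^2$ and $T=\lceil16L/\gamma^3\rceil$. Then $\Lambda\le(2A)^{\gamma^{-O(\log b)}}$. Every list has at most $8/\gamma$ members, so a faithful list has $V\le8\Lambda Bv/\gamma$.

Consider the sets $(D_s\cap G_0)\setminus(G_1\cup\dots\cup G_i)$ with $i\le8/\gamma$ and all $G_j\in\mathcal H$. Since the $D_s$ form a chain, these sets have VC-dimension $O(d/\gamma^2)$. By uniform convergence [12], a sample size
$$m=O\Big(\big(\tfrac{\Lambda B}{\gamma\varepsilon}\big)^2\big(d/\gamma^2+\ln(T/\delta)\big)\Big)$$
makes $V/m\le\varepsilon v$, and makes $\hat v$ accurate to $\varepsilon v$ on all these sets with probability at least $1-\delta/T$.

Assume this event, and that the target has not been hit. We show that the new list is faithful at level $\beta$. By Lemma 2, its members have volume at most $2Aw/\gamma^2\le Bv'$.

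The hypothesis $G^*$ for $K_\beta$ has volume at most $Av'/\gamma\le2Aw/\gamma^2$, so it is eligible. When the greedy step stops, the uncovered part of $G^*\cap D_\beta\cap R$ therefore has volume at most $\gamma w/8+\varepsilon v\le\gamma v'/4+\varepsilon v$. On the other hand,
$$|K_\beta\cap G^*\cap D_\beta\cap R|\ge\tfrac34|K_\beta\cap D_\beta|-\varepsilon|K_\beta|\ge\tfrac34\gamma v'-\varepsilon|K_\beta|.$$
So the new list covers volume at least $\gamma v'/4$ of $K_\beta$. One member covers at least $\gamma^2v'/32\ge c|K_\beta|$, and is a guide.

With probability at least $1-\delta$, this argument applies in every iteration until the target is hit. If it were never hit, the final level $\beta>\alpha^*$ would satisfy $|D_\beta|\le(1-\gamma^3/16)^T|X|<p|X|$, which is impossible. $\blacksquare$

## 3. A Polynomial-Time SAC Algorithm

The greedy step searches the whole class. We now replace it by an efficient step, taking $\Omega=\mathbb R^n$ and ellipsoids as hypotheses. This step makes additional evaluations. Time is measured in real arithmetic, with Gaussian sampling and eigendecomposition available.

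Put $N=n+2$ and $\ell=\ln(2nA)$. Let $\mathbb B\subset\mathbb R^n$ be the centered ball of radius $\sqrt N$, whose uniform distribution has covariance $I$. For a convex body $K$, let $\sigma_u(K)$ be the standard deviation of $u\cdot x$ for $x$ uniform in $K$. We use four known facts.

- **(F1)** The density of $u\cdot x$ is at most $1/\sigma_u(K)$ [16].
- **(F2)** If $K$ has covariance $\Sigma$, then $|K|\le(\det\Sigma)^{1/2}|\mathbb B|$. This holds because the ball minimizes the second moment for a given volume.
- **(F3)** If $\xi$ is log-concave with mean $0$ and covariance $I$, then $\operatorname{Var}(\xi^\top Q\xi)=O(\ln 2n)\|Q\|_F^2$ for symmetric $Q$. This follows from Klartag's $O(\ln 2n)$ bound on the Poincaré constant [17].
- **(F4)** Take at least $C_0(k+1)$ i.i.d. points from a distribution on $\mathbb R^k$ with covariance at most $s^2I$, where $C_0$ is a large absolute constant. With probability at least $0.99$, both of the following hold.
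  - (i) Some subset of at least half of the points has covariance $O(s^2)I$ and mean within $O(s)$ of the true mean [10, Proposition 1.1].
  - (ii) Given any set in which these points form at least a fraction $a<\frac12$, a polynomial-time algorithm lists $O(a^{-2})$ vectors, one of which is within $O(s\,a^{-1/2}\ln(1/a))$ of the true mean [11, Theorem 1.1].

Define the *distortion* $\chi(K,K')$ as the ratio between the maximum and the minimum of $\sigma_u(K)/\sigma_u(K')$ over $u\neq0$. It is symmetric, submultiplicative along chains, and unchanged by dilating either body. Moreover,
$$|K\cap K'|\ge s\max\{|K|,|K'|\}\quad\Longrightarrow\quad\chi(K,K')\le32/s^3.\tag{1}$$
Indeed, by Chebyshev's inequality a slab of half-width $\sigma_u(K')\sqrt{2/s}$ contains half of $K\cap K'$, and hence an $s/2$ fraction of $K$. Then (F1) gives $\sigma_u(K)\le\sqrt{32/s^3}\,\sigma_u(K')$, and the same holds with the bodies exchanged.

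**Lemma 3.** *Let $\xi$ be uniform on a convex body $K$, with mean $0$ and covariance $I$. If $K$ lies in an ellipsoid of volume at most $A|K|$, then $|\mathbb B|\le eA|K|$ and $\mathbb E(\|\xi\|^2-N)_+=O(\ell)$.*

*Proof.* Write the ellipsoid as $\{(\xi-a)^\top(I+Q)(\xi-a)\le N\}$. Let $t_i>-1$ be the eigenvalues of $Q$, and let $s=a^\top(I+Q)a$. Taking expectations gives $\sum t_i+s\le2$. The volume assumption and (F2) give
$$\det(I+Q)^{-1/2}|\mathbb B|\le A|K|\le A|\mathbb B|.$$
Since $\ln\det(I+Q)\le\sum t_i\le2$, the first claim follows. We also obtain
$$\sum t_i\ge-2\ln A,\qquad s+\sum\big(t_i-\ln(1+t_i)\big)\le2+2\ln A.$$

Let $Q_1$ be $Q$ with its eigenvalues capped at $1$. Since $t-\ln(1+t)\ge\frac14\min\{t^2,|t|\}$, we get $\|Q_1\|_F^2=O(\ell)$ and $\operatorname{tr}Q_1\ge-O(\ell)$. We also get $\|(I+Q)a\|^2\le s\|I+Q\|=O(\ell^2)$. On $K$,
$$\|\xi\|^2-N\le-\xi^\top Q_1\xi+2a^\top(I+Q)\xi.$$
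The right side has mean at most $O(\ell)$, and standard deviation $O(\ell)$ by (F3). $\blacksquare$

For the rest of this section, $c=(\gamma/2)^{11}/4$. The essential feature of the next lemma is that the quality of its output does not depend on the quality $(M,\chi_0)$ of its input. This prevents errors from accumulating over the iterations.

**Lemma 4.** *There is $\kappa_*=\kappa_*(\gamma)$ such that, for all $M\ge2$ and $\chi_0\ge1$, a randomized procedure does the following. Given an ellipsoid $G$ and a membership oracle for a set $D$, it lists ellipsoids in time $(nAM)^{C(\gamma,\chi_0)}$. Suppose $K$ is a convex body that lies in an ellipsoid of volume at most $A|K|$, and*
$$|K\cap D|\ge\gamma\max\{|K|,|D|\},\quad|K\setminus G|\le\tfrac\gamma2|K|,\quad|G|\le M|K|,\quad\chi(K,G)\le\chi_0.$$
*Then with probability at least $\frac12$, some listed $G^*$ satisfies*
$$|K\setminus G^*|\le c|K|,\qquad|G^*|\le(2nA)^{\kappa_*}|K|,\qquad\chi(K,G^*)\le\kappa_*.$$

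*Proof.* Below, $\kappa$ denotes constants that depend only on $\gamma$. Choose affine coordinates with $G=\mathbb B$. Let $\nu$ be uniform on $K$, with mean $\mu$ and covariance $\Sigma$, and write $\sigma_u=\sigma_u(K)$. Let $P$ be uniform on $D\cap G$, and let $S=K\cap D\cap G$. Since $|S|\ge|K\cap D|/2$,
$$\nu(S)\ge\gamma/2,\qquad P(S)\ge\gamma/2,\qquad q:=|D\cap G|/|G|\ge\gamma/(2M).$$
We can thus sample from $P$ by rejection. We abort any run that takes far longer than this bound on $q$ predicts. The sample sizes and time limits are chosen so that each of Steps 1–3 fails with probability at most $1/6$.

A set of $\nu$-measure at least $1-\gamma/4$ contains half of $S$. By Chebyshev's inequality and (F1), every unit vector $u$ therefore satisfies
$$P\big(|u\cdot(x-\mu)|\le2\sigma_u/\sqrt\gamma\big)\ge\gamma/4,\qquad P\big(|u\cdot x|\ge\gamma\sigma_u/8\big)\ge\gamma/4.\tag{2}$$

*Step 1: a small subspace contains the exceptional directions.* Put $\theta=\gamma/(128\chi_0)$, $\rho=\sqrt{1-\theta^2}$ and $\ell_0=\ln(2M/\gamma)$. We find a subspace $E\subseteq\mathbb R^n$ of dimension at most $2\ell_0/\theta^4$ such that, for every $u=u_E+u_\perp$,
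$$\|u_\perp\|\le\kappa\sigma_u,\qquad\sigma_{u_\perp}\le\kappa\|u_\perp\|,\qquad\|\mu_\perp\|\le\kappa.\tag{3}$$
If $n\le\ell_0/\theta^2$, take $E=\mathbb R^n$. Otherwise, (F2) gives $\sigma_u\ge M^{-1/n}/\chi_0\ge1/(e\chi_0)$ for unit $u$.

View $\mathbb R^n$ as the first $n$ coordinates of $\mathbb R^N$. The map $\pi(g)=\sqrt N(g_1,\dots,g_n)/\|g\|$ sends the standard Gaussian on $\mathbb R^N$ to the uniform distribution on $\mathbb B$. Let $g$ be standard Gaussian conditioned on $\pi(g)\in D$, so that $x=\pi(g)$ has law $P$. Let $y=\rho g+\theta z$, where $z$ is an independent standard Gaussian. For fixed $y$, define
$$h(y)=\Pr_{z'}\big(\pi(\rho y+\theta z')\in D\big),\qquad\omega(y)=\mathbb E\big[z'\mid\pi(\rho y+\theta z')\in D\big],$$
with $z'$ standard Gaussian.

Then $y$ has density $h/q$ with respect to the Gaussian measure, and $\nabla\ln h=(\rho/\theta)\omega$. Jensen's inequality gives $e^{\|\omega\|^2}\le e^{\|\omega\|^2/2}/h$, that is, $\|\omega\|^2\le2\ln(1/h)$. Since $\mathbb E[1/h(y)]=1/q$, the matrix $J=\mathbb E[\omega\omega^\top]$ has trace at most $2\ell_0$.

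To estimate $J$, draw $y$, and then draw two independent copies $z',z''$ of the conditioned noise by rejection. This costs $3/q$ queries in expectation. The matrix $z'z''^\top$ has mean $J$, and its squared Frobenius norm has mean at most $3N^2/q$. Averaging polynomially many such matrices and symmetrizing gives $\hat J$ with $\|\hat J-J\|\le\theta^4$.

Let $E$ be spanned by the eigenvectors of the leading $n\times n$ block of $\hat J$ with eigenvalue at least $2\theta^4$. Then $\dim E\le2\ell_0/\theta^4$, and every unit $e\in\mathbb R^n$ orthogonal to $E$ has $\mathbb E(\partial_e\ln h)^2\le3\theta^2$. Apply the Gaussian log-Sobolev inequality on the lines parallel to $e$, followed by Pinsker's inequality. It follows that replacing $e\cdot y$ by an independent standard normal $\zeta$ changes the law of $y$ by at most $\theta$ in total variation.

For a unit $u\in\mathbb R^n$,
$$u\cdot y/\rho-u\cdot x=(\|g\|/\sqrt N-1)\,u\cdot x+(\theta/\rho)\,u\cdot z.$$
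Here $\|g\|$ is independent of $x$, and $\mathbb E(\|g\|/\sqrt N-1)^2\le2/N$. Also $\mathbb E(u\cdot x)^2=\mathbb E(u\cdot g)^2\le4\ln(\sqrt2/q)\le6\ell_0$ by Jensen's inequality. So the difference has mean absolute value at most $5\theta$. For $u_\perp\ne0$ and any $(e\chi_0)$-Lipschitz $\psi:\mathbb R\to[0,1]$, we conclude that
$$\mathbb E_P\,\psi(u\cdot x)\le\mathbb E\,\psi\big((u_E\cdot y+\|u_\perp\|\zeta)/\rho\big)+\gamma/8.\tag{4}$$

First, put $s=2\sigma_u/\sqrt\gamma$. Let $\psi$ equal $1$ within distance $s$ of $u\cdot\mu$, and fall linearly to $0$ at distance $2s$. Then (2) and (4) give $\gamma/4\le2s/\|u_\perp\|+\gamma/8$. This is the first bound in (3).

Second, for $u\perp E$ take $\psi(t)=\min\{1,(|t|-4/\sqrt\gamma)_+\}$. Then (4) gives $P(|u\cdot x|\ge1+4/\sqrt\gamma)<\gamma/4$. Comparing with (2) gives $\sigma_u\le\kappa$, and then $|u\cdot\mu|\le\kappa$. This proves (3).

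*Step 2: rounding $K$.* By (3) and the triangle inequality, $\sigma_u^2$ is within a factor $\kappa$ of $\sigma_{u_E}^2+\|u_\perp\|^2$. So it suffices to approximate the mean $\mu_E$ and the covariance $\Sigma_E$ of the projection of $\nu$ on $E$.

Draw $O((1+\dim E)/\gamma)$ points from $P$, and project them on $E$. For *every* subset, compute its mean $\mu_0$ and covariance $\Sigma_0$. There are $M^{C(\gamma,\chi_0)}$ subsets.

To see that one of them works, measure lengths in $E$ so that $\Sigma_E=I$. The sampled points that lie in $S$ are i.i.d. uniform on $S$, with second moment about $\mu_E$ at most $2/\gamma$ in every direction. By (F4)(i), a subset of at least half of them has $\Sigma_0\preceq\kappa I$ and $\|\mu_0-\mu_E\|\le\kappa$. By (F1), a slab of width $\gamma/16$ contains at most $1/8$ of $S$. By uniform convergence, every such slab contains at most half of this subset. Hence $\Sigma_0\succeq I/\kappa$.

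We run the remaining steps for each subset with $\Sigma_0$ invertible, in the coordinates $(\Sigma_0\oplus I)^{-1/2}(x-\mu_0)$, and we keep the same symbols. For the right subset, there is now $\kappa_0=\kappa_0(\gamma)$ with
$$\|\mu\|\le\kappa_0,\qquad I/\kappa_0\preceq\Sigma\preceq\kappa_0I.$$

*Step 3: estimating the shape.* Under $\nu$, write $x=\mu+\Sigma^{1/2}\xi$. By (F3), every symmetric $Q$ satisfies
$$\mathbb E_\nu\langle Q,xx^\top-\Sigma\rangle^2\le\kappa\ell\|Q\|_F^2.$$
Conditioning on $S$ costs a factor of at most $2/\gamma$. So for $x$ uniform on $S$, the vector $xx^\top$ has covariance at most $\kappa\ell I$, and its mean is within $\kappa\sqrt\ell$ of $\Sigma$.

Apply (F4)(ii), with $a=\gamma/4$, to the matrices $xx^\top$ of $O(n^2/\gamma)$ fresh points from $P$. One output $\Gamma$ satisfies $\|\Gamma-\Sigma\|_F^2\le\kappa\ell$. Clip its eigenvalues to $[1/\kappa_0,\kappa_0]$. This is a projection on a convex set containing $\Sigma$, so the bound is preserved.

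*Step 4: choosing the radius.* Let $I+\Phi=\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}$. Its eigenvalues lie in $[\kappa_0^{-2},\kappa_0^2]$, and $\|\Phi\|_F^2\le\kappa\ell$. Under $\nu$,
$$x^\top\Gamma^{-1}x=\|\xi\|^2+\xi^\top\Phi\xi+2\mu^\top\Gamma^{-1}\Sigma^{1/2}\xi+\mu^\top\Gamma^{-1}\mu.$$
By Lemma 3, (F3) and Markov's inequality, the ellipsoid
$$G'=\{x^\top\Gamma^{-1}x\le N+\operatorname{tr}\Phi+\kappa\ell\}$$
has $\nu(G')\ge1-c$ for a suitable $\kappa$. Its volume satisfies
$$\ln\frac{|G'|}{(\det\Sigma)^{1/2}|\mathbb B|}\le\frac12\big(\operatorname{tr}\Phi-\ln\det(I+\Phi)\big)+\frac{|\operatorname{tr}\Phi|}N+\kappa\ell.$$
The first term is at most $\kappa\|\Phi\|_F^2$, and the second is at most $\|\Phi\|_F$. By Lemma 3, $|G'|\le(2nA)^\kappa|K|$.

We know that $|G|/M\le|K|\le2|G|$. For each $\Gamma$, we list the centered ellipsoids of shape $\Gamma$ with volumes $2^i|G|$, where $1/(2M)\le2^i\le4(2nA)^\kappa$. One of them contains $G'$ and has at most twice its volume. Its distortion from $K$ is at most $\kappa_0^2$. $\blacksquare$

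**Theorem 2.** *Let $X$ be an ellipsoid, and let $f$ satisfy Condition 1 with $\Omega=\mathbb R^n$. Suppose each $K_\alpha$ lies in an ellipsoid of volume at most $A|K_\alpha|$. Then a point of $D_{\alpha^*}$ can be found, with probability at least $1-\delta$, using evaluations and time at most*
$$(2nA)^{C(\gamma)}\cdot L\,\ln^{O(1)}(3L/\delta).$$

*Proof.* Run Algorithm 1 with $T=\lceil16L/\gamma^3\rceil$ and $B=4A'/\gamma^2$, where $A'=(2nA)^{\kappa_*}$. Then $\Lambda$ and $M$ are at most $(2nA)^{C(\gamma)}$.

We maintain a faithful list whose guide also satisfies $\chi(K_\alpha,G)\le\kappa_2$. The constant $\kappa_2=\kappa_2(\gamma)\ge32/\gamma^3$ is fixed below. The initial list qualifies by (1). Choose $m$ so that the estimates required by Lemma 2 hold with probability at least $1-\delta/(4T)$.

*Candidates.* By Lemma 2, $|K_\alpha\cap K_\beta|\ge(\gamma^4/2)\max\{|K_\alpha|,|K_\beta|\}$. By (1), the guide therefore has $\chi(K_\beta,G^\Lambda)\le\chi_0:=256\kappa_2/\gamma^{12}$. So Lemma 4 applies to $(G^\Lambda,D_\beta,K_\beta)$.

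Run its procedure $r=\lceil\log_2(4T/\delta)\rceil$ times on each inflated member of the list. Each run lists at most $Z=(2nA)^{C(\gamma)}$ ellipsoids. Discard those of volume above $2A'w/\gamma^2$, and call the rest *candidates*. All candidates have volume at most $Bv'$. With probability at least $1-\delta/(4T)$, they include a $G^*$ as in Lemma 4.

*Selection.* For each ordered pair $(G_1,G_2)$ of candidates, compute a *test direction* $u$ that maximizes $\sigma_u(G_1)/\sigma_u(G_2)$.

The set $S=K_\beta\cap D_\beta\cap R$ fills at least a $\gamma/2$ fraction of both $K_\beta$ and $D_\beta\cap R$. By (F1) and Chebyshev's inequality, there is $\kappa_1=\kappa_1(\gamma)$ such that, for independent uniform $x,x'\in S$ and any $u\neq0$,
$$|u\cdot(x-x')|/\sigma_u(K_\beta)\in[1/\kappa_1,\kappa_1]$$
except with probability at most $2c/\gamma$.

A *trial* draws $t$ pairs $(x_i,x_i')$ uniformly from $D_\beta\cap R$, with $t$ odd. Let $s(u)$ be the median of the numbers $|u\cdot(x_i-x_i')|$. The trial returns any candidate $G$, if there is one, that passes two tests:

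- $G$ contains a majority of the $x_i$;
- $s(u)/\sigma_u(G)$ varies by a factor of at most $\kappa_*\kappa_1^2$ over the test directions.

The new list consists of the results of $\lceil2r(2/\gamma)^{2t}\rceil$ trials. Thus, in every iteration, the number of candidates is at most $Y=3r^2Z(2/\gamma)^{2t}$.

With probability at least $(\gamma/2)^{2t}$, all the points of a trial lie in $S$. Condition on this. Each of the following events then has probability at most $2^t(2c/\gamma)^{t/2}=(\gamma/2)^{5t}$:

- for a given test direction, $s(u)/\sigma_u(K_\beta)\notin[1/\kappa_1,\kappa_1]$;
- a given candidate covering less than a $2c/\gamma$ fraction of $S$ passes the first test;
- $G^*$ fails the first test.

There are at most $3Y^2$ such events, with total probability at most $27r^4Z^2(\gamma/2)^t$. Let $t$ be the least odd integer that makes this at most $\frac12$. The number of trials is then $O_\gamma((rZ)^{O(1)})$.

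If none of these events occurs, $G^*$ passes both tests, so the trial returns some $G$. The first test gives $|G\cap K_\beta|\ge(2c/\gamma)|S|\ge c|K_\beta|$. Both extreme directions of the pair $(G,G^*)$ are test directions, so the second test gives $\chi(G,G^*)\le\kappa_*^2\kappa_1^4$. Hence $G$ is a guide of the required kind, for
$$\kappa_2=\max\{\kappa_*^3\kappa_1^4,\ 32/\gamma^3\}.$$
This choice is not circular, because $\kappa_*$ and $\kappa_1$ do not depend on $\chi_0$ or $M$.

Some trial succeeds except with probability $e^{-r}\le\delta/(4T)$. Rejection sampling from $D_\beta\cap R$ has acceptance probability at least $\gamma v'/(2V)$, which is inverse polynomial. We cut it off at a further failure probability of $\delta/(4T)$.

Each iteration thus costs $(2nA)^{C(\gamma)}r^{O(1)}$ and preserves the invariant with probability at least $1-\delta/T$. The proof ends as for Theorem 1. $\blacksquare$

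## 4. Inflated SAC Algorithms v.s. Uniform Search

Uniform search needs on the order of $p^{-1}\ln(1/\delta)$ evaluations. We now give two simple conditions under which the algorithms above replace $1/p$ by its logarithm, and show how far each can be weakened.

### 4.1 A Majority Condition

**Condition 2** (Majority). Let $0<\eta\le\frac12$. For every $\alpha>\alpha^*$ there is a convex body $K_\alpha\subseteq\Omega$ with
$$|K_\alpha\cap D_\alpha|\ge(\tfrac12+\eta)|D_\alpha|\qquad\text{and}\qquad|K_\alpha\cap D_\alpha|\ge\eta|K_\alpha|.$$

No relation between different levels is assumed. The condition holds, in particular, when the relative classification error $|K_\alpha\triangle D_\alpha|/|D_\alpha|$ is at most $\frac12-\eta$.

**Proposition 1.** *Condition 2 implies Condition 1 with $\gamma=\eta^2$. Hence Theorems 1 and 2 hold under Condition 2.*

*Proof.* Part (a) is immediate. Under the premise of (b),
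$$|K_\alpha\cap D_\beta|\ge(1-\eta^2)(\tfrac12+\eta)|D_\alpha|\ge\tfrac12|D_\beta|.$$
Since $K_\beta$ contains a $\frac12+\eta$ fraction of $D_\beta$, we get $|K_\alpha\cap K_\beta|\ge\eta|D_\beta|\ge\eta^2|K_\beta|$. $\blacksquare$

A standard hiding argument shows that the constant $\frac12$ is sharp.

**Proposition 2.** *Let $X$ be the unit ball, and let $0<p\le(4n)^{-n}$. There is a family of continuous functions with target fraction $p$ such that each $D_\alpha$, $\alpha\ge\alpha^*$, contains a ball of at least half its volume. Any randomized algorithm making $m$ evaluations succeeds on some member with probability at most $6p(m+1)$.*

*Proof.* Let $r=p^{1/n}$ and $\alpha^*=1$. For $\|z\|\le1-2r$, define
$$f_z(x)=\min\Big\{1+\frac{1+\|x\|}{2n},\ \frac{\|x-z\|}r\Big\}.$$
Each sublevel set is a union of at most two balls, and the larger one has at least half of its volume. The target is the ball of radius $r$ about $z$.

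Outside the ball of radius $(1+1/n)r$ about $z$, the function $f_z$ equals its first branch. For uniform $z$, a fixed point lies in that ball with probability at most $ep/(1-2r)^n\le6p$. Run the algorithm on the first branch alone, and take a union bound over its queries and its output. $\blacksquare$

The two kinds of error therefore play different roles. False positives may exceed the true positives by any constant factor, whereas false negatives must stay below one half.

### 4.2 A Nestedness Condition

**Condition 3** (Nestedness). Condition 1(a) holds, and $K_\beta\subseteq K_\alpha$ whenever $\beta\le\alpha$.

Part (b) of Condition 1 is then automatic, for any $\gamma$. We call $f$ a *$\gamma$-corruption* of a convex function $F$ if Condition 3 holds with $K_\alpha=X\cap\{F\le\alpha\}$.

For example, an adversary may choose any set that occupies at most 99% of each sublevel set of $F$, and raise the values there in any way that creates no plateau. The result is a $0.01$-corruption, and a point that is good for it is also good for $F$.

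**On Convex Polynomials.** Normalize $F$ so that $\min_XF=0$ and $\max_XF\le1$, and let $0<\alpha^*<1$. Shrinking $X$ towards a minimizer gives $|X\cap\{F\le\alpha^*\}|\ge(\alpha^*)^n|X|$. Hence $L\le n\ln(1/\alpha^*)+\ln(e/\gamma)$.

**Proposition 3.** *Let $f$ be a $\gamma$-corruption of a polynomial $F$ of degree at most $k$ that is convex on $\mathbb R^n$.*

1. *On any convex body $X$, the PAA query complexity of Algorithm 1 is $O_{\gamma,k}(L(n^k+\ln(L/\delta)))$.*
2. *If $k=2$ and $X$ is a ball, time $(2n)^{C(\gamma)}L\ln^{O(1)}(3L/\delta)$ suffices, whatever the conditioning of $F$.*

*Proof.* The first claim is Theorem 1 with $\Omega=X$, $A=1$ and $d\le\binom{n+k}k$.

For the second, by Theorem 2 it suffices to enclose $K=\{q_1\le0,\ q_2\le0\}$ in an ellipsoid of volume $O(n^{3/2})|K|$. Here $q_1$ is the quadratic defining $X$, and $q_2=F-\alpha$, which we may assume to be nonconstant.

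The function $\Psi(s,t)=|\{q_1\le s,\ q_2\le t\}|^{1/n}$ is nondecreasing and concave on the region where the set is nonempty. The origin is interior to this region. So for some $\lambda_1,\lambda_2\ge0$, throughout the region,
$$\Psi(s,t)\le\Psi(0,0)\big(1+(\lambda_1s+\lambda_2t)/n\big).\tag{5}$$
If some $\lambda_i=0$, dropping that constraint adds no volume, so $K$ is itself an ellipsoid. Otherwise, rescale the $q_i$ so that $\lambda_1=\lambda_2=1$. Taking $(s,t)=(q_1(x),q_2(x))$ in (5) shows that $q=q_1+q_2\ge-n$ everywhere.

Let $a$ be the affine tangent function of $q_1$ at the minimizer of $q$. Then $0\le q_1-a\le q+n$. On $K$ we have $-n\le q_1\le0$ and $q\le0$, and so $|a|\le2n$. Thus $K$ lies in the ellipsoid $\{q+a^2/(4n^2)\le1\}$.

On this ellipsoid, $q\le1$ and $|q_1|=O(n^{3/2})$. It is therefore covered by $O(n^{3/2})$ sets $\{q_1\le i+1,\ q_2\le1-i\}$ with $i$ an integer. By (5), each has volume at most $e^2|K|$. $\blacksquare$

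**On the Sphere Function Class.** Let $X=[0,1]^n$ and $F(x)=\|x-x^*\|^2/n$, as in [1]. Balls intersected with $X$ have $d\le n+1$. Theorem 1 then gives $\tilde O_\gamma(n^2\ln(1/\alpha^*))$ evaluations for every $\gamma$-corruption of $F$. In [1], a polylogarithmic dependence on $1/\alpha^*$ was obtained for $F$ itself, by assuming a learner whose errors are independent of the target and which is either active or one-sided.

The exponential dependence on $1/\gamma$ in Theorem 1 cannot be avoided. As in [5], we hide the target behind a random spherical cap.

**Proposition 4.** *There is an absolute $\gamma_0>0$ such that the following holds for $2/\sqrt n\le\gamma\le\gamma_0$. On the unit ball there is a family of functions with $L=O(n)$ that satisfy Condition 3 with ellipsoids $K_\alpha\supseteq D_\alpha$. Any randomized algorithm making $m$ evaluations succeeds on some member with probability at most $(m+1)e^{-1/(8\gamma^2)}$.*

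*Proof.* For a unit vector $u$, let $T_u$ scale the direction $u$ by $1/(2\gamma)$ and its orthogonal complement by $1/2$. Put
$$K=T_uX,\qquad S_u=T_u\{y\in X:\ 1\le\sqrt n\,u\cdot y\le2\}.$$
Points of $S_u$ have squared norm at most $\frac14+1/(\gamma^2n)\le\frac12$, so $S_u\subseteq X$. For $n\ge16$, we have $|S_u|\ge\gamma_0|K|$ with an absolute $\gamma_0\le\frac12$.

Let $f=-1$ on $S_u$ and $f(x)=\|x\|$ elsewhere, and take $\alpha^*=-1$. Then $p\ge\gamma_02^{-n}$. For $\alpha\le1$ take $K_\alpha=\max\{1,2\alpha\}K$, and for larger $\alpha$ take $2K$. These ellipsoids are nested, contain $D_\alpha$, and have volume at most $|D_\alpha|/\gamma$.

A fixed $x\in X$ lies in $S_u$ only if $u\cdot x\ge1/(2\gamma\sqrt n)$. For uniform $u$, this has probability at most $e^{-1/(8\gamma^2)}$. Conclude as in Proposition 2. $\blacksquare$

## 5. Discussions and Conclusions

This paper shows that the exponential speedup of SAC algorithms needs no assumption on where the classification errors fall. For doubling hypothesis classes, the tolerable relative error is exactly $1/2$ in every dimension, and any constant overlap suffices when the approximating bodies are nested. The guarantee rests on inflation: the part of a convex body that one hypothesis misses is almost entirely recovered in the next sample.

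The results have limits. The constants are large, and we make no claim of practicality. Polynomial time is proved only for bodies of polynomial ellipsoidal volume ratio.

We also do not obtain a polynomial bound for arbitrary convex bodies. John's theorem gives $A=n^n$ for them, which keeps the logarithmic dependence on $1/p$ but is super-polynomial in $n$. A polynomial bound raises a geometric question. Does every convex body $G$ have a superset of volume $\mathrm{poly}(n)|G|$ that contains most of each convex body overlapping $G$ in a constant fraction of both volumes? Lemma 1 answers this, with a constant in place of the polynomial, for doubling hypotheses. We leave open the general case, including polytopes, and the analogue in discrete domains.
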